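\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\av}{\operatorname{av}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\dm}{\underline d}
\newcommand{\cE}{\mathcal E}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cK}{\mathcal K}

\title{Stationarity and escape for a fractional process with Gaussian noise and a self-exciting long memory parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the threshold model $(1-B)^{d(X_{t-\tau})}X_t=\varepsilon_t$. The noise is i.i.d.\ Gaussian, and $d$ is a step function whose successive values $d_1,\dots,d_p$ lie in $(0,\frac12)$, with $p\ge2$ and $d_i\ne d_{i+1}$. We prove that an integrable, nonanticipative, strictly stationary solution exists if and only if $d_1<d_2$ and $d_p<d_{p-1}$. In particular, the two-regime model never has one. Started from a past with bounded absolute averages, it escapes almost surely into the regime with the larger order $b$. Its average level grows like $\sqrt{\log n}$, and it visits the other regime about $n^{1-b}$ times; both constants are explicit. When the threshold, the delay and the initial values are known, the optimal rate for estimating the smaller order is $(n^{1-b}\log n)^{1/2}$, and least squares is efficient.
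\end{abstract}

\noindent\textbf{MSC 2010:} 62M10, 60G10, 60G22, 62F12.\\
\textbf{Keywords:} Threshold ARFIMA, Time-varying long memory parameter, Stationarity, Transience, Local asymptotic normality.

\section{Introduction}

The fractionally differenced noise of Granger and Joyeux \cite{GJ} and Hosking \cite{Ho} is defined by
\[
(1-B)^dX_t=\varepsilon_t,
\]
where $BX_t=X_{t-1}$. It is stationary and has long memory when $0<d<\frac12$. To describe series whose persistence changes, many authors use instead the equation
\begin{equation}\label{tv}
(1-B)^{d_t}X_t=\varepsilon_t .
\end{equation}
Amimour, Belaide and Hili \cite{ABH} take $d_t$ periodic (see also \cite{FO,AB}). They adopt $0<d_t<\frac12$ as their condition for causality and invertibility, and they seek $\sqrt n$-consistent estimates of all the orders by minimum Hellinger distance. In their model the calendar selects the order. We ask what becomes of this condition, and of this rate, when the series selects the order itself:
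\begin{equation}\label{model}
(1-B)^{d(X_{t-\tau})}X_t=\varepsilon_t .
\end{equation}
Here $\tau\ge1$ is a delay and $d(\cdot)$ is a step function with successive values $d_1,\dots,d_p$.

Equation \eqref{model} is the basic form of the threshold long memory models. Such models, with various additional regime-dependent features, were applied to financial series by Dufr\'enot, Gu\'egan and P\'eguin-Feissolle \cite{DGP1,DGP2}, and to unemployment by Lahiani and Scaillet \cite{LS}. Smooth transition and score-driven versions of \eqref{tv} appear in \cite{BDP,BG}. The existence theory concerns other equations. Philippe, Surgailis and Viano \cite{PSV} treat deterministic orders with modified filters. Grublyt\.e and Surgailis \cite{GS} construct stationary processes with state-dependent memory through a projective moving average equation. For the first order threshold autoregression, Chan, Petruccelli, Tong and Woolford \cite{CPTW} found the exact ergodicity region; in particular, stable regimes give a stable process. To our knowledge no stationarity criterion has been proved for \eqref{model}. Its autoregressive weights sum to one in every regime, so the usual contraction arguments do not apply.

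We obtain the exact criterion for i.i.d.\ Gaussian noise, any delay, any thresholds, and any $p\ge2$ orders in $(0,\frac12)$ with $d_i\neq d_{i+1}$. Theorem~\ref{T1} states that an integrable nonanticipative stationary solution exists if and only if
\begin{equation}\label{crit}
d_1<d_2\qquad\text{and}\qquad d_p<d_{p-1}.
\end{equation}
With two regimes \eqref{crit} is impossible, however close the two orders are and wherever the threshold is placed. Theorem~\ref{T2} gives the almost sure law of escape when \eqref{crit} fails. Theorem~\ref{T3} treats estimation in the two-regime model with known threshold, delay and initial values. The smaller order cannot be estimated at rate $\sqrt n$, and we find the optimal rate and variance.

The mechanism is as follows. Fractional differencing annihilates constants, so only the remote past anchors the level of the series. Suppose that the level is far above the last threshold. The series then makes rare visits to the neighbouring regime. If that regime has the smaller order, each visit ends with a slightly faster return, which raises the level. At level $\ell$ the visits have frequency about $e^{-c\ell^2}$, while the pull of a past that ended $n$ steps ago is about $\ell n^{-d_p}$. These effects balance when $\ell$ is of order $\sqrt{\log n}$. This resembles the entropic repulsion of a random surface by a wall \cite{BEF}.

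The main difficulty is that nothing explicit is known about the dynamics at moderate levels, where switches are frequent. We prove that the series has a well defined local level whatever the switches do. For this we combine Gaussian isoperimetry \cite{Bo} with a decay of oscillation argument of the kind used by Silvestre \cite{Si} for nonlocal elliptic equations. We then derive an effective equation for high levels and use it on all time scales.

Section~\ref{s2} sets up the model and proves these propositions. Section~\ref{s3} contains the three theorems. Section~\ref{s4} evaluates the constants in examples.

\section{Notation and basic assumptions}\label{s2}

\subsection{Definition and notation}

Let $-\infty=r_0<r_1<\dots<r_{p-1}<r_p=\infty$, and let $d(x)=d_i$ for $r_{i-1}<x\le r_i$. Write $\Delta^c=(1-B)^c$, so that
\[
\Delta^{-c}=\sum_{j\ge0}\psi_j(c)B^j,\qquad \psi_j(c)=\frac{c(c+1)\cdots(c+j-1)}{j!}.
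\]
We set $\psi_j=0$ for $j<0$. For $0<\theta<1$ the weights $\phi_j(\theta)=-\psi_j(-\theta)$, $j\ge1$, are positive and decreasing. They sum to one, and $\phi_j(\theta)\asymp j^{-1-\theta}$. Put $\delta_t=d(X_{t-\tau})$, and for any sequence $x$ put
\[
Dx_t=x_t-\sum_{j\ge1}\phi_j(\delta_t)x_{t-j},\qquad
\av_m(x,t)=\frac1m\sum_{j=0}^{m-1}x_{t-j}.
\]
The model is $DX=\varepsilon$. The operator $D$ always uses the orders realized by $X$, so it is linear. Intervals of time consist of integers, and $\cF_t=\sigma(\varepsilon_1,\dots,\varepsilon_t)$ is trivial for $t\le0$.

We write
\[
b=d_p,\qquad a=d_{p-1},\qquad r=r_{p-1},\qquad \dm=\min_i d_i,\qquad \bar d=\max_i d_i,
\]
and we fix a finite $q>2$ with $1/q<\frac12-\bar d$. The process $-X$ satisfies a model of the same form, apart from the convention at the thresholds, which plays no role. Hence every statement about the upper regime has a counterpart for the lower one.

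Let $\gamma=\Gamma(1-2b)/\Gamma(1-b)^2$ and $(\rho_i)_{i\in\mathbb Z}$ be the variance and the autocorrelations of the ARFIMA$(0,b,0)$ process with unit innovation variance. For $i\ne0$ we have $0<\rho_i\le\rho_1<1$ \cite{Ho}. Define
\begin{equation}\label{kap}
\lambda=\sqrt{2b\gamma},\qquad
\kappa(\theta)=\frac1\gamma\sum_{i\ge0}\psi_i(b)\psi_{i+\tau}(b-\theta)\quad(0<\theta<\tfrac12).
\end{equation}
The sign of $\kappa(\theta)$ is that of $b-\theta$. The moving average representation gives $\Delta^\theta\rho_\tau=\kappa(\theta)$, and $\Delta^b\rho_i=0$ for $i\ge1$. Therefore
\begin{equation}\label{kap2}
\kappa(\theta)=\sum_{j\ge1}\big(\phi_j(\theta)-\phi_j(b)\big)(1-\rho_{j-\tau}).
\end{equation}

\subsection{Main assumptions and propositions}

\begin{assumption}\label{A1}
$p\ge2$, $0<d_i<\frac12$ for all $i$, and $d_i\ne d_{i+1}$ for $i<p$.
\end{assumption}

\begin{assumption}\label{A2}
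The $\varepsilon_t$ are independent $N(0,1)$ variables.
\end{assumption}

\begin{assumption}\label{A3}
Equation \eqref{model} is run for $t\ge1$ from deterministic values $(X_t)_{t\le0}$ with $M_0=\sup_m\av_m(|X|,0)<\infty$.
\end{assumption}

Assumptions~\ref{A1} and~\ref{A2} hold throughout. Any other noise variance reduces to this one by scaling. By a \emph{stationary solution} we mean a strictly stationary process $(X_t)_{t\in\mathbb Z}$ with $\EE|X_0|<\infty$, such that $DX_t$ is $N(0,1)$ and independent of $(X_s)_{s<t}$.

We shall restart the process from its own past, so we need a wider class of initial values. Given an integer horizon $T$, put
\[
L=\sqrt{\log T},\qquad M=\lfloor e^{L/4}\rfloor,\qquad g=\lfloor e^{\sqrt L}\rfloor,\qquad G=g^2 .
\]
Thus every power of $L$ is $o(g)$, every power of $G$ is $o(M)$, and $M=T^{o(1)}$. The \emph{level} for the horizon $T$ is
\[
Z_t=\av_M(X,t).
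\]
A past is \emph{$T$-admissible} if $\av_m(|X|,0)\le\log(T+m)$ for all $m$. Unless stated otherwise, the constants $c,C>0$ depend only on $d(\cdot)$ and $\tau$. In this section the phrase ``for large $T$'' and the symbols $o(\cdot)$ are uniform in time and over admissible pasts. They may depend on the small parameters that have been fixed.

\begin{proposition}\label{P1}
The following hold for any sequence of orders in $\{d_1,\dots,d_p\}$.
\begin{enumerate}
\item[(a)] If $x\le y$ up to time $s$ and $Dx\le Dy$ on $(s,t]$, then $x\le y$ on $(s,t]$.
\item[(b)] If $x$ and $v$ vanish up to time $s$ and $Dx=v$ afterwards, then $\|x\|_\infty\le\|v\|_1$ and $\|x\|_q\le C\|v\|_2$.
\item[(c)] If $Dx=0$ on $(s,t]$ and $0<t-s\le n$, then $x_t=\sum_{j\ge0}\nu_jx_{s-j}$. Here $\nu$ is a nonincreasing probability vector, and $\sum_{j\ge m}\nu_j\le C(n/m)^{\dm}$ for all $m\geq1$. If all orders equal $b$, then $\nu_0=\psi_{t-s}(b)$.
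\item[(d)] If $w\ge0$ up to time $t$ and $Dw_u\ge-m^{-\delta_u}$ on $(t-m,t]$, then $\av_k(w,t)\le C(w_t+1)$ for all $k\le m$.
\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P1}]
Part (a) follows by induction, since the weights are positive.

For (b), let $y=\Delta^{-\bar d}|v|$. Then $Dy_t=\Delta^{-(\bar d-\delta_t)}|v|_t\ge|v_t|$, so $|x|\le y$ by (a). The first bound follows from $\psi_j(\bar d)\le1$. The second follows from $\psi_j(\bar d)\asymp j^{\bar d-1}$ and Young's inequality.

For (c), induction on $t$ shows that $\nu$ is a convex combination of the vectors
\[
\Big(\phi_{i+j}(\theta)\Big/\sum_{k\ge i}\phi_k(\theta)\Big)_{j\ge0},\qquad 1\le i\le n,\quad\theta\in\{d_1,\dots,d_p\}.
\]
Each of them has the stated properties. The value $\nu_0$ is the response to a unit impulse at time $s$.

For (d), let $k\le m$, $A=\av_k(w,t-k)$, $\beta\geq0$, and
\[
y_u=w_u\mathbf 1\{t-2k<u\le t-k\}+\beta(u-t+k)_+/k .
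\]
Since $\sum_j\phi_j(\theta)\min(j/k,1)\le Ck^{-\theta}$, we have $Dy_u\le(C\beta-cA)k^{-\delta_u}$ on $(t-k,t]$. If $cA>1$, take $\beta=(cA-1)/C$; then (a) gives $w_t\ge\beta$. Thus $A\le C(w_t+1)$ in all cases. Summing over dyadic $k$ proves (d).
\end{proof}

A nonincreasing probability vector is a mixture of uniform laws on the sets $\{0,\dots,k-1\}$. Hence
\begin{equation}\label{near}
\sum_{j<m}\nu_j|x_{s-j}|\le\max_{k\le m}\av_k(|x|,s).
\end{equation}
Call $x$ \emph{tame at $s$} if $\av_k(|x|,s)\le C\log(T+k)$ for all $k$. For such $x$, for $\nu$ as in (c), and for $1\le m\le T$, summation over dyadic blocks gives
\begin{equation}\label{far}
\sum_{j\ge m}\nu_j|x_{s-j}|\le CL^2(n/m)^{\dm},\qquad
\sum_{j\ge m}\phi_j(d_i)|x_{s-j}|\le CL^2m^{-d_i}.
\end{equation}

Let $\mathcal C=\{d_i\}\cup\{d_i-d_j\}$, a finite subset of $(-\frac12,\frac12)$ containing $0$. Set $\varepsilon_t=0$ for $t\le0$, and let
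\[
\Xi_N=\max\{|\Delta^{-\theta}\varepsilon_t|:\ 1\le t\le N,\ \theta\in\mathcal C\}.
\]
These Gaussian variables have bounded variances. So $\PP(\Xi_N>C\sqrt{\log N})\le N^{-7}$ for $N\ge2$.

\begin{proposition}\label{P2}
Let $h=X$ up to time $0$ and $Dh=0$ afterwards. Then
\[
\max_{1\le t\le N}|X_t|\le C\Big(1+\max_{1\le t\le N}|h_t|+\Xi_N\Big).
\]
Under Assumption~\ref{A3}, $|h_t|\le M_0$ for $t\ge1$. For a $T$-admissible past, $|h_t|\le CL^2$ on $[1,T]$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P2}]
The bounds on $h$ follow from \eqref{near} and \eqref{far}. The sequence $H=X-h-\Delta^{-b}\varepsilon$ vanishes up to time $0$, and $DH_t=\varepsilon_t-\Delta^{\delta_t-b}\varepsilon_t$. If $X_{t-\tau}>r$, then $DH_t=0$. Otherwise $DH_t\le2\Xi_N$ and
\[
H_{t-\tau}\le R:=|r|+\max_{1\le u\le N}|h_u|+\Xi_N.
\]
Let $\phi_*=\min_i\phi_\tau(d_i)$ and $S=R+2\Xi_N/\phi_*$. Suppose that $H\le S$ before time $t$. In the first case $H_t\le S$. In the second case $H_t\le S-\phi_*(S-R)+2\Xi_N=S$. This bounds $X$ from above, and the lower bound is symmetric.
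\end{proof}

We use the following form of the Gaussian isoperimetric inequality \cite{Bo}: a standard Gaussian vector lies at distance more than $x$ from a given set of measure at least $\frac12$ with probability at most $e^{-x^2/2}$.

Let $\Omega_T$ be the event that $\Xi_T\le CL$ and that, for every interval $J\subset[1,T]$ with $|J|\ge2$, there are sequences $e,v$ supported in $J$ with
\begin{equation}\label{split}
\varepsilon=e+v\ \text{ on }J,\qquad\|v\|_2\le5L,\qquad
\max_{u\in J,\ \theta\in\mathcal C}|\Delta^{-\theta}e_u|\le C\sqrt{\log|J|}.
\end{equation}
The isoperimetric inequality and a union bound give $\PP(\Omega_T^c)\le T^{-6}$. In Propositions~\ref{P3}--\ref{P5} the past is $T$-admissible. On $\Omega_T$ we then have $|X|\le CL^2$ on $[1,T]$, so $X$ is tame at every time in $[0,T]$.

The next proposition says that the series is locally constant, up to a small error and a few spikes.

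\begin{proposition}\label{P3}
Let $\eta>0$. For every sufficiently small $\alpha>0$ the following holds on $\Omega_T$ for large $T$. If $e^L\le N\le T^\alpha$ and $N\le t\le T$, there are a number $\ell$ and a sequence $V\ge0$ such that
\[
|X_u-\ell|\le\eta L+V_u\quad(t-\sqrt N<u\le t),\qquad\|V\|_q\le CL .
\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P3}]
\emph{Step 1: removing the noise.} Fix $\eta_1>0$. Put $\omega=\eta_1L$ and $J=(t-N,t]$, and take $e,v$ from \eqref{split}. Let $X'$ vanish before $J$ and solve $DX'=v$ on $J$. Put $V=|X'|$ and $Y=X-X'$. By Proposition~\ref{P1}(b), $\|V\|_q\le CL$.

On $J$ the sequence $f=D(Y-\Delta^{-b}e)$ is given by $f_u=e_u-\Delta^{\delta_u-b}e_u$. So $|f|\le C\sqrt\alpha L$, and $f_u=0$ when $X_{u-\tau}>r$. The set $E=\{u\in J:V_{u-\tau}>\omega\}$ has at most $(C/\eta_1)^q$ points. Let $Y'$ vanish before $J$ and solve $DY'=f\mathbf 1_E$. Then $|Y'|\le C|E|\sqrt\alpha L$. Put $H=Y-\Delta^{-b}e-Y'$, so that $H=X$ before $J$. If $\alpha$ is small in terms of $\eta_1$, then on $J$
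\begin{equation}\label{H}
|H-Y|\le\omega,\qquad|DH|\le\omega,\qquad DH_u=0\ \text{ whenever }H_{u-\tau}>3\omega .
\end{equation}
For the last claim, note that $DH=0$ on $E$, while $u\notin E$ and $H_{u-\tau}>3\omega$ imply $X_{u-\tau}>\omega>r$. Both $Y$ and $H$ are tame.

\emph{Step 2: a supersolution.} Let $\osc(n)$ be the oscillation of $Y$ on $(t-n,t]$, and let $\Lambda=\lceil L^{3/\dm}\rceil$. We shall find $c_1,C_1>0$, independent of $\eta_1$, such that
\begin{equation}\label{decay}
\osc(n)\le\max\{(1-c_1)\osc(n\Lambda^2),\ C_1\omega\}\qquad(n\Lambda^2\le N).
\end{equation}
Put $J'=(t-n\Lambda^2,t]$ and $R=\osc(n\Lambda^2)$. We may assume $R\ge C_1\omega$. Either $\max_{J'}Y\ge R/2$ or $\min_{J'}Y\le-R/2$, and by symmetry we assume the former. Let $S=\max_{J'}H$, so that $S\ge R/2-\omega$. Define $w=\min(S-H,R/4)$ on $J'$ and $w=0$ before $J'$. On $J'$ we have $S-H\le2R$, hence $S-H\le8w$.

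Let $u\in(t-3n\Lambda,t]$. If $w_u=R/4$, then $Dw_u\ge0$. Otherwise
\[
Dw_u=-DH_u+\sum_{j\ge1}\phi_j(\delta_u)(S-H-w)_{u-j}.
\]
The terms with $u-j\in J'$ are nonnegative. If $DH_u\ne0$, then \eqref{H} shows that the term $j=\tau$ is at least $\phi_*(R/4-4\omega)$, which exceeds $\omega$ when $C_1$ is large. By \eqref{far}, the terms before $J'$ have total size at most $CL^2(n\Lambda^2)^{-\delta_u}\le(n\Lambda)^{-\delta_u}$. Thus $Dw_u\ge-(n\Lambda)^{-\delta_u}$, and Proposition~\ref{P1}(d) gives
\begin{equation}\label{harn}
\av_k(w,u)\le C(w_u+1)\qquad(t-2n<u\le t,\ k\le n\Lambda).
\end{equation}

\emph{Step 3: two cases.} Choose $c_0>0$ so small that $8C(c_0R+1)\le R/(8\tau)$ for large $T$, with $C$ from \eqref{harn}.

Suppose first that $w>c_0R$ throughout $(t-2n,t-n]$. Then \eqref{harn} with $k=2n$ gives $S-H\ge w\ge cc_0R-1$ on $(t-n,t]$. Hence $\osc(n)\le R-cc_0R+2\omega+1$.

Suppose next that $w_s\le c_0R$ for some $s\in(t-2n,t-n]$. Then $\av_k(S-H,s)\le R/(8\tau)$ for $k\le n\Lambda$. In particular $S-H\le R/8$ on $(s-\tau,s]$. We show by induction that $S-H\le R/4$ on $(s,t]$. If this holds before time $u$, then $H\ge R/4-\omega>3\omega$ on $(s-\tau,u)$, so $DH=0$ on $(s,u]$. Proposition~\ref{P1}(c), \eqref{near} and \eqref{far} now give
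\[
S-H_u\le R/8+CL^2\Lambda^{-\dm}\le R/4 .
\]
Hence $\osc(n)\le R/4+2\omega$.

In both cases \eqref{decay} holds if $C_1$ is large. Since $\osc(N)\le CL^2$, it takes $O(\log L)$ applications of \eqref{decay} to reduce the oscillation to $C_1\omega$. They shorten the window by a factor $e^{O((\log L)^2)}=o(\sqrt N)$. Take $\eta_1=\eta/C_1$ and $\ell=Y_t$.
\end{proof}

By H\"older's inequality, an average of $m$ values of $V$ is at most $CLm^{-1/q}$. We take $N=\lceil e^L\rceil$ and let $\eta$ be arbitrary. On $\Omega_T$, for $e^L\le t\le T$, this gives
\begin{equation}\label{flat}
|X_u-Z_t|\le o(L)+V_u\quad(t-M^2<u\le t),\qquad\|V\|_q\le CL .
\end{equation}
In particular $|X_t-Z_t|\le CL$, and $Z_u=Z_t+o(L)$ for $t-2M\le u\le t$. Also, the level at time $t$ for any horizon in $[T/3,3T]$ equals $Z_t+o(L)$.

We now measure the effect of a \emph{visit} below the upper regime, that is, of the event $A_t=\{X_{t-\tau}\le r\}$. For $t\ge1$ write
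\begin{equation}\label{kick}
\Delta^bX_t=\varepsilon_t+k_t,\qquad k_t=\sum_{j\ge1}\big(\phi_j(\delta_t)-\phi_j(b)\big)X_{t-j}.
\end{equation}
Then $k_t=0$ outside $A_t$. On $\Omega_T$ we have $|k_t|\le CL^2$ for $t\le T$. Put
\[
\tilde k_t=k_t\mathbf 1\{|k_t|\le L^3\},\qquad\bar k_t=\EE(\tilde k_t\mid\cF_{t-G}).
\]
A visit is \emph{typical} if it belongs to
\[
A_t^\eta=\big\{r_{p-2}<X_{t-\tau}\le r,\quad|X_{t-j}-Z_{t-G}(1-\rho_{j-\tau})|\le\eta L\ \text{ for }1\le j\le g\big\}.
\]
Let $\Omega_T'=\Omega_T\cap\{\max_{s\le T}\PP(\Omega_T^c\mid\cF_s)\le T^{-3}\}$. Doob's inequality gives $\PP(\Omega_T')\ge1-2T^{-3}$.

\begin{proposition}\label{P4}
Fix $\zeta,\eta>0$. On $\Omega'_T$ the following hold uniformly over $t\in[e^L,T]$ such that $Z_{t-G}=x\lambda L$ with $\zeta\le x\le2$. With $s=t-G$ and $\PP_s=\PP(\cdot\mid\cF_s)$,
\[
\PP_s(A_t)=T^{-bx^2+o(1)},\qquad\PP_s(A_t^\eta)\sim\PP_s(A_t),\qquad\bar k_t\sim\kappa(a)Z_s\,\PP_s(A_t).
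\]
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P4}]
We may take $\eta$ small in terms of $\zeta$. Put $\ell=Z_s$ and $U=(t-G/2,t]$. After time $s$, decompose
\[
X=F+\xi+Y,\qquad\xi=\Delta^{-b}(\varepsilon\mathbf 1_{(s,\infty)}),\qquad Y=\Delta^{-b}(k\mathbf 1_{(s,\infty)}).
\]
Here $F$ equals $X$ up to time $s$ and solves $\Delta^bF=0$ afterwards. For $u\in U$, Proposition~\ref{P1}(c), \eqref{flat} and \eqref{far} give
\[
|F_u-\ell|\le o(L)+\psi_{u-s}(b)^{1/q}\|V\|_q+CL^2(G/M)^{\dm}=o(L).
\]
Under $\PP_s$, the quantities $F$ and $\ell$ are fixed and $\xi$ is centred Gaussian. Uniformly on $U$, $\operatorname{Cov}(\xi_u,\xi_v)=\gamma\rho_{u-v}+o(1)$.

\emph{Step 1: the shape of a dip.} Call $v\in U$ a \emph{dip} if $F_v+\xi_v\le r+L^{-2}$. Let $\mathcal B$ be the event that $|\xi_u+\ell\rho_{u-v}|>\eta L/2$ for some dip $v$ and some $u\in U$. For such a pair, either $\xi_v<-\ell-\eta L/4$, or the residual of the regression of $\xi_u$ on $\xi_v$ exceeds $\eta L/8$ in absolute value. That residual is independent of $\xi_v$. Since $\ell^2/(2\gamma)=bx^2\log T$, we obtain
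\begin{equation}\label{bad}
\PP_s(\mathcal B\cup\Omega_T^c)\le G^2\,T^{-bx^2-c\eta^2+o(1)}+T^{-3}.
\end{equation}
Outside $\mathcal B$ there is at most one dip, because $\rho_i\le\rho_1<1$ for $i\ne0$.

\emph{Step 2: visits are isolated.} For $\theta\in\{d_1,\dots,d_p\}$ let
\[
y_i(\theta)=1-\rho_i+\kappa(\theta)\psi_{i-\tau}(b),\qquad i\in\mathbb Z.
\]
We have $\Delta^\theta y_\tau=0$, and $\Delta^by_i=0$ for all other $i\ge1$. So each $y_i$ with $i\ge1$ is an average, with positive weights, of all earlier values. Since $y_0=0$ and $y_i>0$ for $i<0$, it is positive. Moreover $y_i\to1$ as $i\to\infty$. Therefore $\inf_{i\ge1}y_i(\theta)>0$.

Work on $\Omega_T\setminus\mathcal B$, and call a time $v$ \emph{low} if $X_v\le r$. By \eqref{flat}, the interval $(s-\tau,t]$ contains at most $m_0=m_0(\zeta)$ low times. Hence the terms of $Y_u$ with lag at least $g$ have total size at most $Cm_0L^2g^{b-1}\le L^{-2}$.

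Let $v$ be a low time in $U'=(t-G/4,t]$. There is a low time $v_0\in[v-2m_0g,v]$ with no low time in $[v_0-2g,v_0)$. Then $|Y_u|\le L^{-2}$ for all $u\le t$ in $[v_0+\tau-g,v_0+\tau)$. So $v_0$ is a dip, and for these $u$
\begin{equation}\label{shape}
|X_u-\ell(1-\rho_{u-v_0})|\le\eta L.
\end{equation}
Put $\theta=d(X_{v_0})$. If $v_0+\tau\le t$, then \eqref{kap2}, \eqref{far} and \eqref{shape} give
\begin{equation}\label{size}
k_{v_0+\tau}=\ell\kappa(\theta)+O(\eta L).
\end{equation}
If $u\le t$ were the first low time after $v_0$, we would have $X_u=\ell\,y_{u-v_0}(\theta)+O(\eta L)>r$, a contradiction. Thus $v=v_0$.

We have shown that every low time in $U'$ is a dip and satisfies \eqref{shape}, as well as \eqref{size} when it is at most $t-\tau$. Conversely, if $t-\tau$ is a dip, then no other time in $U'$ is low, and so $|Y_{t-\tau}|\le L^{-2}$.

\emph{Step 3: probabilities.} Put $\chi=F_{t-\tau}+\xi_{t-\tau}$. By Step 2, on $\Omega_T\setminus\mathcal B$,
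\[
\{r_{p-2}+L^{-2}<\chi\le r-L^{-2}\}\subset A_t^\eta\subset A_t\subset\{\chi\le r+L^{-2}\}.
\]
Since $F_{t-\tau}\asymp L$, Mills' ratio shows that the two outer events have equivalent $\PP_s$-probabilities, of size $T^{-bx^2+o(1)}$. The right side of \eqref{bad} is smaller by a power of $T$. This proves the first two claims. The event in \eqref{bad} also contributes negligibly to $\bar k_t$, since $|\tilde k_t|\le L^3$. Now \eqref{size} gives $\bar k_t=(\ell\kappa(a)+O(\eta L))\PP_s(A_t)$. As $\eta$ is arbitrary, the third claim follows.
\end{proof}

We can now describe the motion of the level. Extend $\tilde k$ and $\bar k$ by zero for $t\le0$, and define
\[
W_t=Z_t-\av_M\big(\Delta^{-b}(\varepsilon+\tilde k-\bar k),t\big).
\]
The subtracted term is a linear filter whose weight at lag $j$ is at most $C(M+j)^{b-1}$. The sum of the squared weights is at most $CM^{2b-1}$. Along each residue class modulo $G$, the variables $\tilde k_t-\bar k_t$ are martingale differences bounded by $2L^3$. Azuma's inequality and the Gaussian tail bound give
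\[
\PP\Big(\max_{t\le T}|W_t-Z_t|>1\Big)\le CTG\exp\big(-cM^{1-2b}G^{-2}L^{-6}\big).
\]
Let $\cG_T$ be the intersection of $\Omega_T'$, of $\{\max_{t\le T}|W_t-Z_t|\le1\}$, and of the corresponding events for $-X$. Let $\cG_T^*=\bigcap_{j\ge0}\cG_{2^jT}$. For large $T$,
\begin{equation}\label{good}
\PP(\cG_T^*)\ge1-T^{-2}.
\end{equation}
Finally, define the escape events
\[
\cE^\pm=\Big\{\liminf_{n\to\infty}\frac{\pm1}{n\sqrt{\log n}}\sum_{t=1}^nX_t>0\Big\}.
\]

\begin{proposition}\label{P5}
Fix $\zeta,\eta\in(0,1)$. For large $T$ the following hold on $\cG_T$.
\begin{enumerate}
\item[(i)] If $b>a$ and $Z_s\ge\zeta L$ for some $s\in[T^\zeta,T]$, then $Z\ge(1-\eta)\lambda L-1$ on $[s+3T^{1-\eta},T]$. If moreover $\cG_T^*$ occurs, then $\cE^+$ occurs.
\item[(ii)] If $b<a$, $\zeta\le\lambda/8$ and $Z\le4\zeta L$ on $[\sqrt T,T]$, then $Z\le\zeta L$ on $[T/4,T]$.
\item[(iii)] Let Assumption~\ref{A3} hold, let $T$ be large also in terms of $M_0$, and suppose that $|X|\le L^{3/4}$ on $[1,3e^L]$. Then on $[1,T]$ we have $Z\le\eta\lambda L$ if $b<a$, and $Z\le(1+\eta)\lambda L$ if $b>a$.
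\end{enumerate}
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P5}]
Let $2e^L\le t\le T$. Then $|W_t-W_{t-1}|\le3$, and \eqref{kick} gives $\Delta^bW_t=\av_M(\bar k,t)$. By \eqref{flat} and Proposition~\ref{P4}, we obtain the effective equation
\begin{equation}\label{eff}
W_t=x\lambda L\quad\Longrightarrow\quad\Delta^bW_t=\operatorname{sgn}(b-a)\,T^{-bx^2+o(1)},
\end{equation}
uniformly for $x$ in compact subsets of $(0,2)$. Counting terms shows that $\av_m(|Z|,s)\le2\av_{m+M}(|X|,s)$ for all $m$ and $s$. So $W$ is tame.

We use a barrier argument. Let $\ell_1\le\ell_2$ be $O(L)$, let $s\ge2e^L$, and put
\[
\beta_t=\ell_1+(\ell_2-\ell_1)\min\{(t-s)_+/R,\,1\}.
\]
Suppose that $W\ge\ell_1$ on $(s-R,s]$, and that $t\in(s,T]$ is the first time with $W_t<\beta_t$. We have $\Delta^b\beta_t\le CLR^{-b}$. In $\Delta^b(W-\beta)_t$, only lags larger than $R$ can contribute positively. By \eqref{far},
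\begin{equation}\label{touch}
\ell_1-3\le W_t\le\ell_2,\qquad\Delta^bW_t\le CL^2R^{-b}.
\end{equation}
The same argument applies to $-W$.

(i) Apply Proposition~\ref{P3} with accuracy $\zeta/8$, with $\alpha\le\zeta$ and $N=\lfloor T^\alpha\rfloor$. It gives $W\ge\zeta L/2$ on $(s-R,s]$, where $R=\lceil T^{\alpha/3}\rceil$. Choose $x\in(0,1-\eta)$ with $x^2<\alpha/3$ and $x\lambda<\zeta/2$, and take $\ell_1=\ell_2=x\lambda L$. Then \eqref{touch} contradicts \eqref{eff}. Hence $W\ge x\lambda L$ on $[s,T]$.

Now take $R=\lceil T^{1-\eta}\rceil$ and start the barrier at $s+R$, with $\ell_1=x\lambda L$ and $\ell_2=(1-\eta)\lambda L$. Since $(1-\eta)^2<1-\eta$, \eqref{touch} again contradicts \eqref{eff}. This proves the first claim.

For the second claim we may assume $\zeta\le\lambda/3$. By \eqref{flat}, the level at time $s$ for the horizon $2T$ is at least $\frac\zeta2\sqrt{\log2T}$. Apply the first claim for this horizon, with $\zeta/2$ and $\eta=\frac12$. That level is then at least $\frac\lambda3\sqrt{\log2T}$ on $[T+3\sqrt{2T},2T]$. In particular the hypothesis of (i) holds for the horizon $2T$, with the same $\zeta$. By induction, the same bound holds with $2^jT$ in place of $T$ for every $j\ge0$. For each horizon, sums of $X$ and of $Z$ over a subinterval of $[M,T]$ differ by $O(ML^2)$, and the omitted times contribute $O(\sqrt TL^2)$. Thus $\cE^+$ occurs.

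(ii) Apply the barrier to $-W$, with $R=\lceil\sqrt T\rceil$, $s=2R$, $\ell_1=-4\zeta L-1$ and $\ell_2=-\zeta L/2$. At a first crossing, \eqref{eff} gives $-\Delta^bW_t\ge T^{-b/4+o(1)}$, which contradicts \eqref{touch}. Hence $W\le\zeta L/2$ on $[3R,T]$.

(iii) Let $x=\eta/2$ if $b<a$, and $x=1+\eta/2$ if $b>a$. Suppose that $t\in[1,T]$ is the first time with $W_t>x\lambda L$. Then $t>2e^L$ and $W_t\le x\lambda L+3$. Up to time $0$ we have $W=Z$, and $\av_m(|Z|,0)\le2M_0$. So \eqref{near} gives
\[
\Delta^bW_t\ge\sum_{j\ge t}\phi_j(b)(W_t-W_{t-j})\ge(x\lambda L-2M_0)\sum_{j\ge t}\phi_j(b)\ge T^{-b}.
\]
This contradicts \eqref{eff} in both cases.
\end{proof}

Call the upper side \emph{unstable} if $d_p>d_{p-1}$, and the lower side unstable if $d_1>d_2$. A side that is not unstable is \emph{stable}. Let $\cE$ be the union of the events $\cE^\pm$ over the unstable sides. It is empty exactly when \eqref{crit} holds or those events are empty. The last proposition says that a path which does not escape has, with high probability, a bounded recent past.

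\begin{proposition}\label{P6}
Let Assumption~\ref{A3} hold. There is a constant $C_2$ such that, for all sufficiently large integers $K$ and all $n\ge K$, the event
\[
\cK_{n,K}=\big\{|X_{n-j}|\le C_2\sqrt{\log(K+j)}\ \text{ for }0\le j<n\big\}
\]
satisfies $\PP(\cE\cup\cK_{n,K})\ge1-CK^{-2}-e^{-\sqrt{\log n}}$.
\end{proposition}

\begin{proof}[Proof of Proposition~\ref{P6}]
Put $T_i=\lfloor2^{-i}n\rfloor$, $s_i=n-T_i$ and $L_i=\sqrt{\log T_i}$. Let $Z^{(i)}$ be the level for the horizon $T_i$, and let $m$ be the last index with $T_m\ge K$.

We discard two events. The first is that, for some $i\le m$, the past at time $s_i$ is $T_i$-admissible but $\cG^*_{T_i}$ fails for the process restarted at $s_i$. By \eqref{good} it has probability at most $CK^{-2}$. The second is that $|X|>L_0^{3/4}$ somewhere on $[1,3e^{L_0}]$. By Proposition~\ref{P2} it has probability at most $e^{-L_0}$.

Assume also that $\cE$ does not occur. Fix $\zeta\in(0,1)$ not exceeding $\lambda/8$ or the corresponding constant for $-X$. We prove by induction on $i\le m$ that the past at $s_i$ is $T_i$-admissible and that
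\begin{equation}\label{ind}
|Z^{(i)}|\le\zeta L_i\quad\text{on }[s_i+T_i/4,\,n].
\end{equation}
Given admissibility, the bound on an unstable side follows from Proposition~\ref{P5}(i), because the escape events do not depend on the origin of time. For $i=0$, admissibility holds when $\log K\ge M_0$, and the bound on a stable side is Proposition~\ref{P5}(iii).

Suppose that the claim holds up to $i$. By \eqref{flat}, $|X|\le CL_j$ on $(s_{j+1},n]$ for each $j\le i$. By Proposition~\ref{P2}, $|X|\le CL_0$ on $[1,n]$. Together these bounds give
\begin{equation}\label{back}
|X_{n-j}|\le C_2\sqrt{\log(T_{i+1}+j)}\qquad(0\le j<n),
\end{equation}
with $C_2$ independent of $i$. If $i<m$ and $K$ is large, \eqref{back} and Assumption~\ref{A3} show that the past at $s_{i+1}$ is $T_{i+1}$-admissible. Also \eqref{flat} and \eqref{ind} give $|Z^{(i+1)}|\le2\zeta L_{i+1}$ on $(s_{i+1},n]$. Proposition~\ref{P5}(ii) then gives \eqref{ind} for $i+1$ on each stable side. This completes the induction.

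Since $T_{m+1}<K$, the bound \eqref{back} for $i=m$ implies $\cK_{n,K}$.
\end{proof}

\section{Asymptotic properties of the threshold ARFIMA process}\label{s3}

\begin{theorem}\label{T1}
Let Assumptions~\ref{A1} and~\ref{A2} hold. Equation \eqref{model} has a stationary solution, in the sense of Section~\ref{s2}, if and only if $d_1<d_2$ and $d_p<d_{p-1}$. More precisely:
\begin{enumerate}
\item[(i)] If both inequalities hold, there is a stationary solution with $\PP(|X_0|>x)\le Ce^{-cx^2}$. For all initial values satisfying Assumption~\ref{A3}, $\sup_{n\geq1}\EE e^{c|X_n|}<\infty$.
\item[(ii)] Otherwise $\PP(\cE)=1$ for all initial values satisfying Assumption~\ref{A3}, and there is no stationary solution. This is always the case when $p=2$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T1}]
(i) Here $\cE$ is empty. For large $x$ take $K=\lfloor\exp(x^2/C_2^2)\rfloor$. Proposition~\ref{P6} gives
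\begin{equation}\label{tail}
\PP(|X_n|>x)\le CK^{-2}+e^{-\sqrt{\log n}}\qquad(n\ge K).
\end{equation}
We may take $C_2$ so large that Proposition~\ref{P2} bounds this probability by $K^{-7}$ for $n<K$. The uniform exponential moment follows.

Now start from the zero past, and shift the path by an independent uniform element of $\{1,\dots,n\}$. The resulting laws on $\mathbb R^{\mathbb Z}$ are tight. Any limit $X^*$ along a subsequence is stationary, and \eqref{tail} gives its tail bound. Each $X_t$ with $t\ge1$ has a density bounded by $1$, so $X_0^*$ has no atoms. Hence the map
\[
x\longmapsto x_0-\sum_{j=1}^m\phi_j(d(x_{-\tau}))x_{-j}
\]
is almost surely continuous at $X^*$. The omitted part of the series has $L^1$ norm at most $Cm^{-\dm}$, uniformly in $n$ and also for $X^*$. So the shifted path and its residual at time $0$ converge jointly in law. It follows that the residual of $X^*$ is $N(0,1)$ and independent of the past.

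(ii) By symmetry assume $b>a$. Fix a large $K$. We claim that there is $c_K>0$, independent of $n$, with
\begin{equation}\label{nuc}
\PP(\cE^+\mid\cF_n)\ge c_K\quad\text{on }\cK_{n,K}.
\end{equation}
On that event $\av_m(|X|,n)\le M_0+C_2\sqrt{\log(K+m)}$ for all $m$. Choose $T$ large in terms of $K$ and $M_0$, and consider the event
\[
X_{n+j}\in[L,L+1]\qquad(1\le j\le T).
\]
Along it, the successive conditional means are bounded independently of $n$. Its conditional probability is therefore bounded below independently of $n$. When it occurs, restart the process at time $n+T$. The new past is $T$-admissible.

On $\cG_T^*$, use Step 1 of the proof of Proposition~\ref{P3} with $\omega=L/8$ and $J=[1,N]$, where $N=\lfloor T^\alpha\rfloor$ and $\alpha\le\frac12$ is small. The last $T$ values of the past are at least $L$. By induction, \eqref{H}, Proposition~\ref{P1}(c) and \eqref{far} give $DH=0$ on $J$ and
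\[
H_u\ge L-CL^2(N/T)^{\dm}\ge L-1>3\omega\qquad(u\in J).
\]
Since $X\ge H-\omega-V$ on $J$, we get $Z_N\ge L/2$. Proposition~\ref{P5}(i), with $\zeta=\alpha/2$, shows that $\cE^+$ occurs. Together with \eqref{good}, this proves \eqref{nuc}.

By L\'evy's zero--one law, $\PP(\cE\mid\cF_n)\to0$ almost surely on $\cE^c$. So \eqref{nuc} implies $\PP(\cE^c\cap\cK_{n,K})\to0$. Proposition~\ref{P6} now gives $\PP(\cE^c)\le CK^{-2}$. As $K$ is arbitrary, $\PP(\cE)=1$.

Suppose that a stationary solution exists. By the ergodic theorem, its past satisfies Assumption~\ref{A3} almost surely. Its future innovations are i.i.d.\ and independent of that past. Conditioning on the past gives $\PP(\cE)=1$. But the ergodic theorem also says that $n^{-1}\sum_{t=1}^nX_t$ has a finite limit, a contradiction.
\end{proof}

Let $N_n=\#\{1\le t\le n:X_{t-\tau}\le r\}$ be the number of visits. We state the law of escape for the upper side; the lower side is symmetric.

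\begin{theorem}\label{T2}
Let Assumptions~\ref{A1}--\ref{A3} hold, with $b>a$. Almost surely on $\cE^+$,
\begin{equation}\label{law}
\frac1n\sum_{t=1}^n\Big|\frac{X_t}{\sqrt{\log n}}-\lambda\Big|\longrightarrow0,
\qquad
\frac{N_n}{n^{1-b}}\longrightarrow c_*:=\frac1{\kappa(a)\Gamma(2-b)} .
\end{equation}
If $d_1<d_2$, in particular if $p=2$, then $\PP(\cE^+)=1$.
\end{theorem}

Neither constant depends on the thresholds or on the orders $d_1,\dots,d_{p-2}$.

\begin{proof}[Proof of Theorem~\ref{T2}]
The last sentence follows from Theorem~\ref{T1}(ii). Let $T$ run through the powers of $2$. By the Borel--Cantelli lemma and Proposition~\ref{P2}, almost surely $|X_t|\le C\sqrt{\log t}$ for large $t$. Likewise, $\cG_T$ and the hypothesis of Proposition~\ref{P5}(iii) hold for all large $T$.

On $\cE^+$ there is $\zeta>0$ such that, for all large $T$, $Z_s\ge\zeta L$ for some $s\in[T^{1/4},T^{1/2}]$. Indeed, the sum of $Z$ over this interval is $\sum_{1\le t\le\sqrt T}X_t+O(LT^{1/4})$. Parts (i) and (iii) of Proposition~\ref{P5} now give
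\begin{equation}\label{lev}
Z=(\lambda+o(1))L\quad\text{uniformly on }[T/4,T].
\end{equation}
By \eqref{flat}, $\sum_{T/2<t\le T}|X_t-\lambda L|=o(TL)$. Summing over dyadic blocks proves the first limit.

Next sum \eqref{kick} over $1\le t\le n$. The initial values contribute $O(M_0n^{1-b})$. The noise contributes $o(n^{1-b})$, since $b<\frac12$. Hence
\begin{equation}\label{flux}
\sum_{t=1}^nk_t=\sum_{j=0}^{n-1}\psi_j(1-b)X_{n-j}+O(n^{1-b})\sim\frac{\lambda\,n^{1-b}\sqrt{\log n}}{\Gamma(2-b)} .
\end{equation}
In the last step we used $\sum_{j<n}\psi_j(1-b)\sim n^{1-b}/\Gamma(2-b)$. The terms $j\ge\eta n$ are handled by the first limit in \eqref{law}, and the terms $j<\eta n$ by the bound $|X|\le C\sqrt{\log n}$.

Fix a rational $\eta>0$. Apply Azuma's inequality along the residue classes modulo $G$. Almost surely, uniformly in $n\in(T/2,T]$,
\[
\sum_{T/2<t\le n}\big(\mathbf 1_{A_t}-\PP(A_t\mid\cF_{t-G})\big)=O(GL\sqrt T)=o(T^{1-b}),
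\]
and the same holds for $A_t^\eta$. By \eqref{lev} and Proposition~\ref{P4}, the number of visits in $(T/2,n]$ that are not typical is therefore
\begin{equation}\label{atyp}
o\big(N_n-N_{T/2}+T^{1-b}\big).
\end{equation}
At every visit $|k_t|\le CL$. At a typical visit, \eqref{kap2} gives $k_t=(\lambda\kappa(a)+O(\eta))L$. Since $\eta$ is arbitrary,
\[
\sum_{T/2<t\le n}k_t=(\lambda\kappa(a)+o(1))L\,(N_n-N_{T/2})+o(LT^{1-b}).
\]
Comparison with \eqref{flux} gives $N_n-N_{T/2}=c_*(n^{1-b}-(T/2)^{1-b})+o(T^{1-b})$. Summing over dyadic blocks proves the second limit.
\end{proof}

We turn to estimation with two regimes. Let $\Theta\subset(0,\frac12)$ be a compact interval with $a$ in its interior. Let $\hat a_n$ minimize over $\Theta$ the function
\[
Q_n(\theta)=\sum_{t=1}^n\mathbf 1_{A_t}(\Delta^\theta X_t)^2 .
\]
This estimate does not use $b$. Write $P_{n,\theta}$ for the law of $(X_1,\dots,X_n)$ when the lower regime has order $\theta$, all else being fixed. Write $H_2^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ for the squared Hellinger distance.

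\begin{theorem}\label{T3}
Let Assumptions~\ref{A1}--\ref{A3} hold with $p=2$ and $a<b$. Suppose that $r$, $\tau$ and the initial values are known. Put
\[
v_n=(n^{1-b}\log n)^{1/2},\qquad I=c_*\lambda^2\kappa'(a)^2 .
\]
Then $I>0$, $\hat a_n\to a$ almost surely, and $v_n(\hat a_n-a)\to N(0,1/I)$ in law. Moreover, for every real $h$, under $P_{n,a}$,
\begin{equation}\label{lan}
\log\frac{dP_{n,a+h/v_n}}{dP_{n,a}}=hS_n-\frac{h^2I}2+o_P(1),\qquad S_n\to N(0,I)\ \text{in law},
\end{equation}
and $H_2^2(P_{n,a+h/v_n},P_{n,a})\to2(1-e^{-h^2I/8})$. Consequently the rate $v_n$ and the variance $1/I$ are optimal, in the sense of the convolution and local asymptotic minimax theorems.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{T3}]
For $j\ge1$, $\psi_j(c)$ is a polynomial in $c$ with nonnegative coefficients and no constant term. So \eqref{kap} gives $\kappa>0$ and $\kappa'<0$ on $(0,b)$, while $\kappa\le0$ on $[b,\frac12)$. Hence $I>0$, and $\kappa(\theta)=\kappa(a)$ only for $\theta=a$.

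Put $\mu_t(\theta)=\sum_j(\phi_j(\theta)-\phi_j(a))X_{t-j}$. Then
\[
Q_n(\theta)-Q_n(a)=\sum_{t\le n}\mathbf 1_{A_t}\mu_t(\theta)^2-2\sum_{t\le n}\mathbf 1_{A_t}\varepsilon_t\mu_t(\theta).
\]
The norm of $\phi_j$ in $C^2(\Theta)$ is $O(j^{-1-\theta_0})$ for some $\theta_0>0$. So the norm of $\mu_t$ is $O(\sqrt{\log n})$ for $t\le n$. At a typical visit, \eqref{kap2} and \eqref{lev} give, in $C^2(\Theta)$,
\[
\mu_t=\lambda\sqrt{\log t}\,\big(\kappa-\kappa(a)+O(\eta)\big).
\]
By \eqref{atyp} and Theorem~\ref{T2}, all but $o(N_n)$ visits are typical and have $\log t\sim\log n$.

The visit times are predictable, so the innovations at those times are i.i.d. Thus $\sum_{t\le n}\mathbf 1_{A_t}|\varepsilon_t|=O(N_n)$, and the cross term is $o(v_n^2)$ in $C^2(\Theta)$. We conclude that almost surely
\begin{equation}\label{C2}
v_n^{-2}\big(Q_n-Q_n(a)\big)\longrightarrow c_*\lambda^2(\kappa-\kappa(a))^2\quad\text{in }C^2(\Theta).
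\end{equation}
This proves consistency.

Let $S_n=-Q_n'(a)/(2v_n)=v_n^{-1}\sum_{t\le n}\mathbf 1_{A_t}\varepsilon_t\mu_t'(a)$. The sum of the conditional variances tends to $I$, and $\max_{t\le n}|\mu_t'(a)|/v_n\to0$. The martingale central limit theorem \cite[Chapter 3]{HH} gives $S_n\to N(0,I)$. By \eqref{C2}, $v_n^{-2}Q_n''(\theta_n)\to2I$ whenever $\theta_n\to a$. Expanding $Q_n'(\hat a_n)=0$ gives $v_n(\hat a_n-a)=S_n/I+o_P(1)$.

The log-likelihood ratio is $-\frac12(Q_n(a+h/v_n)-Q_n(a))$, so \eqref{lan} follows in the same way. The square root of a likelihood ratio is bounded in $L^2$. Its expectation therefore converges, and the limit is $e^{-h^2I/8}$. The optimality statement is the standard consequence of local asymptotic normality \cite[Chapter 8]{vdV}.
\end{proof}

\section{Numerical illustration}\label{s4}

Take $p=2$, $\tau=1$ and $a<b$. Gauss's hypergeometric formula sums the series \eqref{kap} and gives
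\[
\lambda=\frac{\sqrt{2b\,\Gamma(1-2b)}}{\Gamma(1-b)},\qquad
c_*=\frac{\Gamma(1-2b)\,\Gamma(1-b+a)}{(b-a)\,\Gamma(1-b)^2\,\Gamma(1-2b+a)} .
\]
Table~\ref{tab} evaluates these formulas; it is not a simulation. The first two rows use the pairs of orders simulated in \cite{ABH}. The last column is the sample size at which $c_*n^{-b}$, the asymptotic fraction of time spent in the lower regime, equals $0.1$.

\begin{table}[h!]
\centering
\begin{tabular}{|c|c|c|c|}
\hline
$(a,b)$ & $\lambda$ & $c_*$ & $(10c_*)^{1/b}$\\ \hline
$(0.15,\,0.20)$ & $0.66$ & $18.5$ & $2\times10^{11}$\\ \hline
$(0.40,\,0.49)$ & $4.00$ & $91$ & $1\times10^{6}$\\ \hline
$(0.10,\,0.40)$ & $1.29$ & $3.0$ & $5\times10^{3}$\\ \hline
\end{tabular}
\caption{Constants of Theorem~\ref{T2}.}\label{tab}
\end{table}

These values suggest that the escape can go unnoticed when the orders are close, and that it matters at ordinary sample sizes when they are far apart.

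\section{Conclusion}

When the series selects its own memory parameter, keeping every order in $(0,\frac12)$ does not ensure stationarity. For the threshold model \eqref{model} with Gaussian noise, an integrable nonanticipative stationary solution exists exactly when each outer regime has a smaller order than its neighbour. This requires at least three regimes. With two regimes the series escapes into the more persistent one, and the information about the other order grows only like $n^{1-b}\log n$.

We have not treated non-Gaussian noise, regime-dependent intercepts or variances, or short memory terms. Under \eqref{crit}, the uniqueness of the stationary solution and the decay of its covariances remain open.

\begin{thebibliography}{99}

\bibitem{AB} A. Amimour, K. Belaide, A long memory time series with a periodic degree of fractional differencing. arXiv:2008.01939 (2020).

\bibitem{ABH} A. Amimour, K. Belaide, O. Hili, Minimum Hellinger distance estimates for a periodically time-varying long memory parameter. arXiv:2011.10880 (2020).

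\bibitem{BG} L. Bisaglia, M. Grigoletto, A new time-varying model for forecasting long-memory series. arXiv:1812.07295 (2018).

\bibitem{Bo} C. Borell, The Brunn--Minkowski inequality in Gauss space. \emph{Invent. Math.} 30 (1975), 207--216.

\bibitem{BDP} M. Boutahar, G. Dufr\'enot, A. P\'eguin-Feissolle, A simple fractionally integrated model with a time-varying long memory parameter $d_t$. \emph{Comput. Econ.} 31 (2008), 225--241.

\bibitem{BEF} J. Bricmont, A. El Mellouki, J. Fr\"ohlich, Random surfaces in statistical mechanics: roughening, rounding, wetting,\,\dots\ \emph{J. Stat. Phys.} 42 (1986), 743--798.

\bibitem{CPTW} K. S. Chan, J. D. Petruccelli, H. Tong, S. W. Woolford, A multiple-threshold AR(1) model. \emph{J. Appl. Probab.} 22 (1985), 267--279.

\bibitem{DGP1} G. Dufr\'enot, D. Gu\'egan, A. P\'eguin-Feissolle, Modelling squared returns using a SETAR model with long-memory dynamics. \emph{Econom. Lett.} 86 (2005), 237--243.

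\bibitem{DGP2} G. Dufr\'enot, D. Gu\'egan, A. P\'eguin-Feissolle, Changing-regime volatility: a fractionally integrated SETAR model. \emph{Appl. Financ. Econ.} 18 (2008), 519--526.

\bibitem{FO} P. H. Franses, M. Ooms, A periodic long-memory model for quarterly UK inflation. \emph{Int. J. Forecast.} 13 (1997), 117--126.

\bibitem{GJ} C. W. J. Granger, R. Joyeux, An introduction to long-memory time series models and fractional differencing. \emph{J. Time Ser. Anal.} 1 (1980), 15--29.

\bibitem{GS} I. Grublyt\.e, D. Surgailis, Projective stochastic equations and nonlinear long memory. arXiv:1312.1938 (2013).

\bibitem{HH} P. Hall, C. C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press (1980).

\bibitem{Ho} J. R. M. Hosking, Fractional differencing. \emph{Biometrika} 68 (1981), 165--176.

\bibitem{LS} A. Lahiani, O. Scaillet, Testing for threshold effect in ARFIMA models: application to US unemployment rate data. \emph{Int. J. Forecast.} 25 (2009), 418--428.

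\bibitem{PSV} A. Philippe, D. Surgailis, M.-C. Viano, Time-varying fractionally integrated processes with nonstationary long memory. \emph{Theory Probab. Appl.} 52 (2008), 651--673.

\bibitem{Si} L. Silvestre, H\"older estimates for solutions of integro-differential equations like the fractional Laplace. \emph{Indiana Univ. Math. J.} 55 (2006), 1155--1174.

\bibitem{vdV} A. W. van der Vaart, \emph{Asymptotic Statistics}. Cambridge University Press (1998).

\end{thebibliography}

\end{document}
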